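# Reshuffled Pairs Outlearn Fixed Groups: The Reach and Limit of Training-Time Testing under Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-time testing (T³) evaluates the gradient of one example after a temporary step on another. It is known to improve slightly on ordinary training for one nonlinear neuron. We ask how large its advantage can be over all models and optimizers. We assume that batches are chosen independently of the data, and that gradients are clipped and carry enough Gaussian noise to limit each example's total influence to a constant. For every constant $g$, we construct a problem with $O(d)$-bit inputs and a purpose-built model. On it, T³ with reshuffled **pairs** reaches zero error from $O(d\log d)$ examples. Every rule that uses fixed groups of at most $g$ examples stays at chance with $\exp(c\sqrt d)$ examples, however many passes it makes. We also prove a limit. For constant $k$, exponential hardness for $2k$-example statistics against an i.i.d. reference gives an $\exp(c\sqrt d)$ lower bound for all rules that combine $k$ examples at a time, with arbitrary overlap. For every $k\ge2$, the number $2k$ cannot be lowered.

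## 1 Introduction

When a corpus is read many times, each example returns with new neighbors in its batch. An ordinary gradient is a sum over examples, so an example's contribution does not depend on those neighbors. In T³ (Anonymous, 2026) it does. The method adapts the weights on one half of a batch, evaluates the other half's gradient there, and restores the weights.

Theorem 1 of that paper compares this rule with ordinary training and with self-testing, which adapts and tests on the same example. For a cubic neuron it guarantees a risk gap of $c\,r_*^5\eta/n^2$, where $r_*$ is the target residual, $\eta$ the radius, and $n$ the sample size. Its experiments find the clearest gains when data are repeated. We ask:

Q1: *How much can be gained by testing an example against new partners?*

A comparison over all models needs a limit on precision, because exact SGD on a suitable network can simulate any efficient learner (Abbe & Sandon, 2020). We use the noise scale of private training, which masks a single example. The natural guess is then that T³ on pairs has the power of pairwise statistical queries (Feldman & Ghazi, 2017).

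This guess is false. A constant number of reshuffled passes over pairs can beat any given constant group size, and the error gap tends to $1/2$ (Theorem 1). This raises a second question:

Q2: *Which lower bounds survive reshuffling?*

Bounds proved against an i.i.d. reference survive, provided they cover twice as many examples as the rule combines (Theorem 2). The factor two is exact (Theorem 3). For rules on pairs, hardness for four-example statistics is sufficient, and hardness for three-example statistics is not.

## 2 Noisy training with episodes

### 2.1 The update

An *episode* of T³ consists of a support set $A$ and a query set $Q$. With weights $w$, radius $\eta$, and a projection $\Pi$ onto the plastic weights, it computes

$$\phi=w-\eta\,\frac{\Pi\nabla L_A(w)}{\max\{\|\Pi\nabla L_A(w)\|,\epsilon\}},\qquad \hat g=\tfrac12\big[\nabla L_A(w)+\nabla L_Q(\phi)\big].\tag{1}$$

A batch may contain many episodes, each with its own temporary step, as in the SlowRun implementation of Anonymous (2026). We clip each $\hat g$, sum over the batch, and add Gaussian noise before the optimizer step. The temporary step itself is exact.

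### 2.2 Rules, order, and exposure

Our lower bounds cover a larger class. Let $z_1,\dots,z_n$ be i.i.d. examples from a finite set. Let $\mathcal E$ be a family of nonempty subsets of $[n]$, which we also call episodes. A *rule* observes

$$\omega_t=\sum_{e\in\mathcal E}F_{t,e}(\omega_{<t};z_e)+\xi_t,\qquad \xi_t\sim\mathcal N(0,I_D),\qquad \|F_{t,e}\|\le\kappa_{t,e},\tag{2}$$

for $t=1,\dots,T$, with independent noises. It outputs any function of the *transcript* $\omega=(\omega_1,\dots,\omega_T)$. The family $\mathcal E$, the measurable maps $F_{t,e}$, and the numbers $\kappa_{t,e}$ may be random, but they are independent of the data. We count this randomness as part of the transcript. There is no restriction on $T$ or $D$.

The rule has *order* $k$ if every episode has at most $k$ elements. It has *exposure* $\mu$ if

$$\sum_{t}\Big(\sum_{e\ni i}\kappa_{t,e}\Big)^2\le\mu^2\qquad\text{for every }i.\tag{3}$$

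This is the usual accounting for Gaussian differential privacy, without amplification by sampling (Abadi et al., 2016; Dong et al., 2022). For $T$ full-batch steps with unit gradients, it requires noise $\sqrt T/(\mu n)$ per coordinate of the mean gradient.

**Fixed groups.** A rule has *fixed groups* if the members of $\mathcal E$ are disjoint. Each group may be used any number of times. With per-example clipping, ordinary training and self-testing have fixed groups of size one. This holds for every architecture, loss, and optimizer. T³ has fixed groups if it makes one pass or keeps its pairing. Reshuffling preserves its order but makes the episodes overlap.

## 3 Reshuffled Pairs Outlearn Every Constant Group Size

We construct data in which each example carries information that only several partners together can unlock.

**Locks and keys.** Let $\mathcal A=\{a\in\mathbb F_2^d:a_1=1\}$, and let $\mathbf e_1,\mathbf e_2,\dots$ denote standard basis vectors. Given $M\in\mathbb F_2^{d\times d}$, a *lock* holding the sign $s=(-1)^{\bar s}$ and a *key* are the pairs

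$$(a,b)=(a,\ Ma+\bar s\,\mathbf e_1),\qquad (a',b')=(a',\ M^\top a'),$$

where $a,a'$ are independent and uniform in $\mathcal A$. Every key opens every lock with the same matrix:

$$\chi\big((a,b),(a',b')\big):=(-1)^{\langle a,b'\rangle+\langle b,a'\rangle}=s.\tag{4}$$

**The distribution.** Fix an odd integer $r\ge3$. The unknown parameter is $\theta=(\beta,M_1,\dots,M_r)$, with $\beta\in\{\pm1\}^d$. An example from $P_\theta$ is generated as follows.

1. Draw $u\in\mathbb F_2^d$, a position $j\in[d]$, a key type $\tau\in[r]$, and a nuisance index $I\in[d^3]$, independently and uniformly.
2. Draw *shares* $s_1,\dots,s_r\in\{\pm1\}$ uniformly subject to $\prod_hs_h=\beta_j$.
3. For each $h$, draw a lock $L_h$ for $M_h$ holding $s_h$. Draw one key $R$ for $M_\tau$.

The input is $x=(u,j,\tau,I,R,L_1,\dots,L_r)$, and the label is $y=\prod_l\beta_l^{u_l}$. Error means population classification error.

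**Theorem 1 (Reshuffled pairs against fixed groups).** *Fix $g\ge2$ and $\mu>0$, and let $r$ be the least odd integer above $g$. There are $C,c>0$, depending only on $g$ and $\mu$, such that the following hold as $d\to\infty$.*

*(a) Let $n=2\lceil Cd\log d\rceil$. There is a model with $O(d^3)$ weights on which T³ with singleton halves has exposure $\mu$ and, for every $\theta$, reaches error zero with probability $1-o(1)$. It uses the hinge loss, Gaussian initialization, a constant radius, and constant-rate SGD. It makes $r+1$ independently shuffled passes, with one optimizer step per pass.*

*(b) For uniform $\theta$, every rule with exposure $\mu$, fixed groups of size at most $g$, and at most $\exp(c\sqrt d)$ examples has expected error at least $\frac12-o(1)$.*

Appendix A proves (a), and Appendix D.1 proves (b). The latter also shows that $g$-wise statistical query learners need $2^{\Omega(d)}$ queries or inverse tolerance.

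**Why reshuffling helps.** The temporary step loads the support example's key into the plastic weights. The query gradient opens one lock and writes the share into a weight selected by the query's nuisance index. Later passes bring other keys. Each stored share is noisy, but their product keeps a constant correlation with $\beta_j$, and averaging over examples recovers $\beta$.

A fixed group always lacks some key type. The lower bound shows that it cannot obtain the missing key through the noisy updates either.

**Scope of the comparison.** The competing rules may take any number of exact temporary steps inside a group. Part (b) therefore covers ordinary training, self-testing, and T³ itself without reshuffling. Both the model and the distribution are designed for the separation. The theorem does not concern noise-free training of the cubic neuron.

## 4 What Reshuffling Cannot Do

### 4.1 Hardness at Twice the Order Is Sufficient

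Consider a family $\{P_\theta\}$, a prior on $\theta$, and a reference distribution $P_0$. Writing $P\psi$ for an expectation, define

$$\delta_s=\sup_{|\psi|\le1}\ \mathbb E_\theta\,\big|P_\theta^{\otimes s}\psi-P_0^{\otimes s}\psi\big|.\tag{5}$$

A small $\delta_s$ is a standard certificate of hardness for $s$-wise statistical queries.

**Theorem 2 (Limit for overlapping episodes).** *Fix $k\ge1$ and $\mu>0$. There are $c,\delta_*>0$, depending only on $k$ and $\mu$, with the following property. Suppose $\delta_{2k}\le\delta$ for some $\delta\in(0,\delta_*]$, and put $n_*=\exp\big(c\sqrt{\log(1/\delta)}\big)$. Then every rule of order $k$ and exposure $\mu$ on at most $n_*$ examples satisfies*

$$\mathbb E_\theta\,\mathrm{TV}\big(\text{transcript under }P_\theta,\ \text{transcript under }P_0\big)\le 2/n_*.$$

The bound does not depend on model size, the number of passes, or how episodes overlap. It includes the schedule over all ordered pairs analyzed by Anonymous (2026).

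**Corollary 1 (Known input distribution).** *Suppose all $P_\theta$ have binary labels and a common input distribution, and let $P_0$ attach an independent uniform label. If $\delta_1\le2^{-\Omega(d)}$, then every rule of constant order and exposure has expected error at least $\frac12-o(1)$ on at most $\exp(c\sqrt d)$ examples, for some $c>0$. This applies to parities of $d$ uniform bits.*

Appendix C proves both statements. They are consistent with Theorem 1, whose lower bound uses a reference under which the examples in a group are dependent.

**Why the order doubles.** Replacing one example affects the episodes that contain it. Squaring the effect creates two copies of that example, and each episode then has one fewer free member. After $k$ repetitions, only statistics of $2k$ examples remain. For pairs, this is the argument by which four-cycles control subgraph counts in a quasirandom graph (Chung et al., 1989).

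### 4.2 One Example Fewer Is Not Sufficient

**Theorem 3 (The order $2k$ is exact).** *Fix $k\ge2$ and $\mu>0$. For all large $d$ there is a family with $\delta_{2k-1}=O_k(2^{-d/4})$ and the following property. Some rule of order $k$ and exposure $\mu$, on $O_{k,\mu}(1)$ examples, has transcripts under $P_\theta$ and $P_0$ at total variation distance at least $0.9$ for every $\theta$.*

Appendix D.2 gives the construction. The rule there belongs to the general class (2).

## 5 Related work

**Queries on several examples.** Kearns (1998) introduced statistical queries. Blum et al. (2003) reduced $k$-wise queries to unary ones for weak learning under a fixed input distribution. The closest work to ours is Feldman & Ghazi (2017). They prove that $(k+1)$-wise queries can be exponentially stronger than $k$-wise queries, and they extend the unary reduction to bounded density ratios. The proof of Corollary 1 uses that idea. Their queries are expectations over fresh tuples. Theorem 1 shows that no constant level of their hierarchy contains noisy pair updates on a reused sample. We know of no earlier counterpart of Theorems 2 and 3 for overlapping tuples.

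**Noise, privacy, and data reuse.** Abbe et al. (2021) show that gradient methods simulate sample-based learning at fine precision and reduce to statistical queries at coarse precision. Related reductions hold for local privacy and bounded communication (Kasiviswanathan et al., 2011; Steinhardt et al., 2016). Cheu & Ullman (2021) replace examples one at a time to prove lower bounds for pan-private and shuffle algorithms. We use the same outline, although here every example may affect every round. Repetition is also known to help particular networks learn single-index and multi-index models (Arnaboldi et al., 2024; Kovačević et al., 2026).

**Techniques.** The locks and keys adapt the bilinear key distribution of Blom (1984), combined with XOR secret sharing. Lemma 2 follows the repeated Cauchy–Schwarz arguments of multiparty communication and hypergraph quasirandomness (Babai et al., 1992; Gowers, 2007), which also supply the octahedral test in Theorem 3. Lemma 3 is a vector form of Lindsey's lemma.

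## 6 Conclusion

At constant exposure, changing partners between passes can take T³ from chance to zero error on a problem that defeats fixed groups of any given constant size. Reshuffling cannot overcome exponential hardness against an i.i.d. reference at twice the episode size, and this factor is exact. These results do not identify the cause of the gains measured on language models. We leave open whether $\exp(c\sqrt d)$ can be raised to $\exp(cd)$ for overlapping episodes.

## Overview of the appendices

Appendix A analyzes the T³ run. Appendix B reduces every noisy rule to statistics of logarithmically many episodes. Appendix C reduces those to statistics of $2k$ examples. Appendix D analyzes the two hard families.

## A Proof of Theorem 1(a)

Constants in this appendix depend only on $r$ and $\mu$.

### A.1 Model and hyperparameters

The weights are $w=(p,m,v)$, with $p=(p_0,\dots,p_{r+2d})$, $m\in\mathbb R^{d^3\times r}$, and $v\in\mathbb R^d$. Only $p$ is plastic. For an input with key $(a',b')$ of type $\tau$, define the unit vector

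$$E(x)=\big(1,\ \mathbf e_\tau,\ (-1)^{b'},\ (-1)^{a'}\big)\big/\sqrt{2d+2}.$$

Let $\operatorname{thr}(z)=\operatorname{sgn}(z)\mathbf 1\{|z|>n^2\}$. Viewing $L_h$ as a string of $2d$ bits, put

$$D_h(p,x)=\operatorname{thr}(p_0)\operatorname{thr}(p_h)\prod_{l:(L_h)_l=1}\operatorname{thr}(p_0)\operatorname{thr}(p_{r+l}).$$

With $\lambda=n^{-4}$, the model is

$$f_w(x)=\tfrac12\prod_l\operatorname{sgn}(v_l)^{u_l}+\lambda\Big[\langle p,E(x)\rangle+\sum_hD_h(p,x)\,m_{I,h}+v_j\prod_h\operatorname{sgn}(m_{I,h})\Big].\tag{6}$$

It predicts $\operatorname{sgn}f_w(x)$ and is trained on $(1-yf_w(x))_+$.

We use radius $\eta=2n^2\sqrt{2d+2}$, floor $\epsilon\le\lambda$, and clipping norm $\lambda\sqrt{r+2}$. The noise level is $\sigma=\lambda(r+2)/\mu$, and the rate is $\alpha=2/\lambda$. Put $\nu=\alpha\sigma=2(r+2)/\mu$ and initialize $w\sim\mathcal N(0,\nu^2I)$. Each pass shuffles the examples, pairs consecutive ones as support and query, and updates

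$$w\leftarrow w-\alpha\Big(\sum_{\text{pairs}}\hat g+\sigma\xi\Big).$$

Every gradient has norm at most $\lambda\sqrt{r+2}$, so clipping is inactive. The left side of (3) equals $(r+1)\mu^2/(r+2)\le\mu^2$.

The sign and threshold units have derivative zero away from their jumps, which the run almost surely avoids. Smoothing them on short enough intervals therefore changes the run with arbitrarily small probability.

### A.2 Exact dynamics

Suppose $\|w\|_\infty<n^2$. For large $d$, the bracket in (6) has magnitude at most $n^4/4$, both at $w$ and after a temporary step. Hence $|f|\le3/4$, and the loss gradient is $-y\nabla f$. The prediction is $\prod_l\operatorname{sgn}(v_l)^{u_l}$.

At $w$, every $D_h$ vanishes. The temporary step replaces $p$ by $p+\eta y_AE(x_A)$, which thresholds to $y_A\sqrt{2d+2}\,E(x_A)$. By (4), the query then has $D_h=s_{Q,h}\mathbf 1\{h=\tau_A\}$. Apart from independent $\mathcal N(0,\nu^2)$ noise in each coordinate, one pass therefore adds

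$$y_Qs_{Q,\tau_A}\ \text{ to }m_{I_Q,\tau_A}\text{ for each pair},\qquad y_i\prod_h\operatorname{sgn}(m_{I_i,h})\ \text{ to }v_{j_i}\text{ for each example }i.\tag{7}$$

Without the noise, no coordinate of $w$ moves by more than $n$ in a pass. With probability $1-o(1)$, all initial coordinates and noise increments are smaller than $n$ in magnitude. On this event, induction gives $\|w\|_\infty\le(2r+3)n<n^2$ throughout. It remains to show that recursion (7) ends with $\operatorname{sgn}(v)=\beta$ with probability $1-o(1)$.

### A.3 Recovery of the signal

Call an example *complete* if, for each $h\in[r]$, it is a query in pass $h$ and its partner there has key type $h$.

A shuffle is a uniform perfect matching with independent fair orientations. The expected number of examples that repeat a partner in the first $r$ passes is at most $r^2$. So with probability $1-o(1)$, at least $n/2$ examples have $r$ distinct partners.

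Given such matchings, greedily select at least $n/(2(r+1)^2)$ of these examples with disjoint closed neighborhoods. For each $j$, the selected examples are independently complete and of position $j$, each with probability $(2r)^{-r}/d$. If $C$ is large, Chernoff bounds show that with probability $1-o(1)$, every position has at least $c_1n/d$ complete examples and at most $2n/d$ examples in all. The nuisance indices are distinct with probability $1-O(n^2/d^3)$.

Condition on data and shuffles with these properties. Let $X_i$ be the total contribution of example $i$ to $v_{j_i}$. The $X_i$ depend on disjoint sets of Gaussian variables, so they are independent. Also $|X_i|\le r+1$.

Let $N_{i,h}^{t}$ count the writes to $m_{I_i,h}$ in the first $t$ passes. At that time these weights are independent over $h$, with laws $\mathcal N\big(y_is_{i,h}N^t_{i,h},\,(t+1)\nu^2\big)$. Since $y_i^{r+1}=1$ and $\prod_hs_{i,h}=\beta_{j_i}$,

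$$\beta_{j_i}\,\mathbb EX_i=\sum_{t=0}^{r}\ \prod_{h=1}^r\operatorname{erf}\!\Big(\frac{N^t_{i,h}}{\nu\sqrt{2t+2}}\Big)\ge0 .$$

For a complete example, the term $t=r$ is a positive constant. Thus $\beta_jv_j$ has mean at least $c_2n/d$. It is a sum of at most $2n/d$ independent bounded terms and an independent Gaussian of constant variance. By Hoeffding's bound, it is nonpositive with probability at most $\exp(-c_3n/d)$. For large $C$, a union bound over $j$ completes the proof. □

## B Replacing one example

In all lower bounds we condition on the rule's data-independent randomness.

Let the examples be independent, with laws $P_{\theta,i}$ or with reference laws $Q_i$ that do not depend on $\theta$. Write $\Delta_i$ for integration of $z_i$ against $P_{\theta,i}-Q_i$. Write $\mathbb E_{-i}$ for expectation over $z_l\sim P_{\theta,l}$ for $l<i$ and $z_l\sim Q_l$ for $l>i$.

**Lemma 1.** *Consider a rule of order $k$ and exposure $\mu$, and put $K=\lceil3\log n\rceil$. Let $\Gamma>0$ satisfy*

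$$\mathbb E_\theta\,\mathbb E_{-i}\,\|\Delta_i(f_1\otimes\dots\otimes f_q)\|^2\le\Gamma\tag{8}$$

*for every $i$, all episodes $e_1,\dots,e_q\ni i$ with $1\le q<K$, and all maps $f_l$ of $z_{e_l}$ into Euclidean unit balls. There is $C=C(k,\mu)$ such that, for $n\ge C$, the two transcript laws satisfy*

$$\mathbb E_\theta\mathrm{TV}\le 1/n+n^{C\log n}\,\Gamma^{1/3}.$$

*Proof.* **Gaussian preliminaries.** Stack the contributions of an episode as $\Phi_e(\omega,z_e)=(F_{t,e}(\omega_{<t};z_e))_{t\le T}$. By (3), any sum of $\Phi_e$ over distinct episodes that meet a set $J$ has norm at most $|J|\mu$.

Let $G$ be the standard Gaussian density on $\mathbb R^{TD}$. Given the data, the transcript has density $G(\omega-\sum_e\Phi_e)$. The same formula describes a run in which some episodes are deleted.

Consider any such run, with stacked noise $\xi$. If the $t$-th block of a bounded vector $\Psi$ depends only on $\omega_{<t}$ and the data, then successive conditioning gives

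$$\mathbb E\exp\big(\langle\xi,\Psi\rangle-\tfrac12\|\Psi\|^2\big)=1.\tag{9}$$

In particular, $\langle\xi,\Psi\rangle$ is subgaussian with parameter $\sup\|\Psi\|$.

**One replacement.** Let $p_i$ be the transcript density when the first $i$ examples have their $\theta$-laws and the rest have their reference laws. Fix $i$, and put

$$\Phi=\sum_{e\ni i}\Phi_e,\qquad V=\sum_{e\not\ni i}\Phi_e.$$

Then $\|\Phi\|\le\mu$ and $\|V\|\le n\mu$. Let $\zeta$ be an independent standard Gaussian vector, write $\iota=\sqrt{-1}$, and put $\Lambda=\langle\omega-V,\Phi\rangle+\iota\langle\zeta,\Phi\rangle$. Then

$$G(\omega-V-\Phi)=G(\omega-V)\,\mathbb E_\zeta\exp\Lambda.$$

For every set $\mathcal G$ of transcripts, it follows that

$$\int_{\mathcal G}|p_i-p_{i-1}|\le\mathbb E'\big[\mathbf 1_{\mathcal G}\,|\Delta_i\exp\Lambda|\big].\tag{10}$$

Here $\mathbb E'$ draws $\zeta$, draws the other examples as in $\mathbb E_{-i}$, and draws $\omega$ from the run without the episodes that contain $i$.

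**Polynomial approximation.** Let $\exp_K$ be the Taylor polynomial of degree $K-1$. Fix $z_i$. Under $\mathbb E'$, the real and imaginary parts of $\Lambda$ are $\mu$-subgaussian, so

$$\mathbb E'|\exp\Lambda-\exp_K\Lambda|\le3^{-K}\,\mathbb E'\exp(3|\Lambda|)=O(n^{-3}).$$

For $e\ni i$, put $a_e=\langle\omega,\Phi_e\rangle+\iota\langle\zeta,\Phi_e\rangle$ and $\tilde a_e=a_e\mathbf 1\{|a_e|\le n^2\}$. Define

$$\tilde\Lambda=\sum_{e\ni i}\big(\tilde a_e-\langle V,\Phi_e\rangle\big).$$

There are at most $n^{k-1}$ such episodes. Each $a_e$ is within $n\mu^2$ of a variable with $\mu$-subgaussian real and imaginary parts. For large $n$, we therefore have $\tilde\Lambda=\Lambda$ except with probability $\exp(-n)$. Moreover, $|\exp_K\tilde\Lambda|\le n^{O(\log n)}$ always, and $\mathbb E'|\exp\Lambda|^2=O(1)$. Thus, uniformly in $z_i$,

$$\mathbb E'|\exp\Lambda-\exp_K\tilde\Lambda|=O(n^{-3}).\tag{11}$$

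The real vector $f_e=(\operatorname{Re}\tilde a_e,\operatorname{Im}\tilde a_e,\Phi_e)/(2n^2)$ has norm at most one and depends only on $(\omega,\zeta,z_e)$. We have $\tilde\Lambda=\sum_{e\ni i}W\cdot f_e$ with $W=2n^2(1,\iota,-V)$. The vector $W$ has norm at most $n^4$ and does not depend on $z_i$. Expanding the powers of $\tilde\Lambda$ gives

$$|\Delta_i\exp_K\tilde\Lambda|\le n^{4K}\sum_{\vec e}h_{i,\vec e},\qquad h_{i,\vec e}=\|\Delta_i(f_{e_1}\otimes\dots\otimes f_{e_q})\|.\tag{12}$$

The sum runs over the at most $n^{kK}$ sequences of episodes containing $i$ with length $1\le q<K$.

**Decoupling the neighbors.** Put $H_{i,\vec e}(\theta,\omega)=\mathbb E_\zeta\mathbb E_{-i}\,h_{i,\vec e}^2$, with $\omega$ held fixed. Define

$$\mathcal G_\theta=\{\omega:\ H_{i,\vec e}(\theta,\omega)\le\Gamma^{2/3}\text{ for all }i,\vec e\}.$$

The function $h_{i,\vec e}$ depends on the data only through $z_J$, where $J=\bigcup_le_l\setminus\{i\}$ and $|J|\le kK$.

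Delete also the episodes that meet $J$. In the resulting run, $\omega$ is independent of $z_J$. The run defining $\mathbb E'$ has likelihood ratio $\exp(\langle\xi,\Psi\rangle-\frac12\|\Psi\|^2)$ relative to it, where $\|\Psi\|\le kK\mu$. By (9) applied to $2\Psi$, this ratio has second moment at most $\exp((kK\mu)^2)$. Cauchy–Schwarz gives

$$\mathbb E'[\mathbf 1_{\mathcal G_\theta}h_{i,\vec e}]\le\exp\big((kK\mu)^2/2\big)\,\Gamma^{1/3}.$$

Combining this with (10)–(12) and summing over $i$,

$$\int_{\mathcal G_\theta}|p_n-p_0|\le 1/n+n^{O(\log n)}\Gamma^{1/3}.$$

**The exceptional transcripts.** For fixed $(\omega,\zeta)$, the maps $f_e$ do not depend on $\theta$. Hence (8) gives $\mathbb E_\theta H_{i,\vec e}\le\Gamma$ for every $\omega$. The density $p_0$ does not depend on $\theta$ either, so Markov's inequality gives $\mathbb E_\theta\,p_0(\mathcal G_\theta^c)\le n^{kK+1}\Gamma^{1/3}$. The lemma follows from

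$$\mathrm{TV}=\int(p_0-p_n)_+\le p_0(\mathcal G_\theta^c)+\int_{\mathcal G_\theta}|p_n-p_0|.\qquad\square$$

## C Proof of Theorem 2 and Corollary 1

Call a list of independent examples *mixed* if each has law $P_\theta$ or $P_0$, in a pattern that does not depend on $\theta$.

**Lemma 2 (Doubling).** *Let $\delta_{2k}\le\delta\le1$, $1\le l\le k$, and $N\ge1$. Let $(Z,z_1,\dots,z_N)$ be mixed, where the list $Z$ has at most $2(k-l)$ examples. Let $f_1,\dots,f_q$ be fixed maps into Euclidean unit balls. Suppose each depends on $Z$, on a further example $z$, and on at most $l-1$ of $z_1,\dots,z_N$. If $\Delta_z$ integrates $z$ against $P_\theta-P_0$, then*

$$\mathbb E_\theta\,\mathbb E\,\|\Delta_z(f_1\otimes\dots\otimes f_q)\|^2\le64N^2\,\delta^{2^{1-l}}.$$

*Proof.* We use induction on $l$. The squared norm equals $\Delta_z\Delta_{z'}\Xi$, where

$$\Xi=\prod_{s=1}^q\big\langle f_s(Z,z,\cdot),\,f_s(Z,z',\cdot)\big\rangle.$$

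Its expectation is a signed sum of four expectations of $\Xi$, with signs summing to zero. In each, $Z'=(Z,z,z')$ is a mixed list of at most $2(k-l+1)\le2k$ examples. We compare each of the four with the expectation in which every example has law $P_0$.

First change the laws of $z_1,\dots,z_N$ to $P_0$, one at a time. If $l=1$, this has no effect. Otherwise, consider the change at $z_m$. The factors of $\Xi$ that omit $z_m$ have magnitude at most one. Each remaining factor depends on $Z'$, on $z_m$, and on at most $l-2$ further examples. By Cauchy–Schwarz and the case $l-1$, the change costs at most $8N\delta^{2^{1-l}}$ on average over $\theta$.

After these changes, integrating out $z_1,\dots,z_N$ leaves a function of $Z'$ that is bounded by one and does not depend on $\theta$. By (5), changing the law of $Z'$ costs at most $\delta$.

The four reference expectations cancel. The total cost is at most $4(8N^2\delta^{2^{1-l}}+\delta)\le64N^2\delta^{2^{1-l}}$. □

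**Proof of Theorem 2.** Add unused examples so that $n=\lceil n_*\rceil$. Apply Lemma 2 with $l=k$, empty $Z$, and $N=kK$. It verifies (8) with $\Gamma=64(kK)^2\delta^{2^{1-k}}$. Lemma 1 gives

$$\mathbb E_\theta\mathrm{TV}\le1/n_*+\delta^{-O(c^2)}\,\delta^{2^{1-k}/3}.$$

Choose $c$ so that the total exponent of $\delta$ is positive. Then choose $\delta_*$ so that $n$ is large enough for Lemma 1 and the second term is at most $1/n_*$. □

**Proof of Corollary 1.** Here $P_\theta\le2P_0$ pointwise. Expand

$$P_\theta^{\otimes s}-P_0^{\otimes s}=\sum_{i=1}^sP_\theta^{\otimes(i-1)}\otimes(P_\theta-P_0)\otimes P_0^{\otimes(s-i)}.$$

The $i$-th term contributes at most $2^{i-1}\delta_1$ to (5), so $\delta_s\le2^s\delta_1$. Theorem 2 then gives average distance $o(1)$ from the reference transcript. The reference output is independent of $\theta$, and every fixed classifier has average error at least $\frac12-\delta_1$. For parities, Parseval's identity gives $\delta_1\le2^{-d/2}$. □

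## D The hard families

**Lemma 3.** *Let $B$ be uniform in $\mathbb F_2^N$, let $a$ be independent and uniform in $\mathcal A$, and let $S:\mathcal A\to\mathbb F_2^N$ be injective. For maps $f,f'$ into a Euclidean unit ball,*

$$\big|\mathbb E\,\langle f(B),f'(a)\rangle(-1)^{\langle B,S(a)\rangle}\big|\le2^{(1-d)/2}.$$

*Proof.* The left side is at most $\mathbb E_a\|\hat f(S(a))\|$, where $\hat f$ is the Fourier transform. By Cauchy–Schwarz and Parseval, this is at most $|\mathcal A|^{-1/2}$. □

### D.1 Proof of Theorem 1(b)

Constants here depend only on $r$ and $\mu$. For $q\le2g$, let $\bar P_q=\mathbb E_\theta P_\theta^{\otimes q}$.

**The averaged density.** The *frame* of $q$ examples consists of all their $u,j,\tau,I$ and the first components of all locks and keys. It is uniform under every $\theta$. Call it *regular* if these first components are linearly independent and the $u_i$ are linearly independent modulo the span of the $\mathbf e_{j_i}$. A frame is regular with probability $1-O(2^{-d})$.

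Given a regular frame, the labels are uniform and independent of the bits $\beta_{j_i}$. They are therefore independent of the shares, locks, and keys.

Condition also on the shares. In suitable bases, the locks for $M_h$ specify some columns of a uniform matrix, and the keys specify some rows. The only constraints are that rows and columns agree where they cross, and these are the equations (4).

Write $\chi_{il}=\chi(L_{i,\tau_l},R_l)$. On regular frames, the density of $\bar P_q$ relative to the uniform law is thus

$$\rho_q=\mathbb E_{\beta,s}\prod_{i,l\in[q]}\big(1+s_{i,\tau_l}\chi_{il}\big).$$

This function is bounded by $2^{q^2}$ everywhere. Using it on all frames causes an $L^1$ error of $O(2^{-d})$.

**Two groups.** Let $q\le g$, and let $f$ map $q$ examples into a Euclidean unit ball. Then $\mathbb E_\theta\|P_\theta^{\otimes q}f\|^2$ is the $\bar P_{2q}$-expectation of the inner product of $f$ on the first group with $f$ on the second. Expand $\rho_{2q}$ over sets of pairs $(i,l)$. The coefficients have magnitude at most one and depend only on the positions and key types.

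Suppose a term contains a pair $(i,l)$ that crosses the groups. Fix everything except the second component of $L_{i,\tau_l}$ and the first component of $R_l$. Only $\chi_{il}$ involves both, so Lemma 3 bounds the term by $2^{(1-d)/2}$.

The terms without a crossing pair involve at most $q<r$ shares of each example. These shares are independent and uniform for every $\beta$. Those terms therefore sum to $\rho_q\otimes\rho_q$, and they contribute $\|\bar P_qf\|^2+O(2^{-d})$. We conclude that

$$\mathbb E_\theta\|P_\theta^{\otimes q}f-\bar P_qf\|^2=O(2^{-d/2}).\tag{13}$$

**The lower bound.** Treat each fixed group as one example, with reference law $\bar P_q$ for a group of size $q$. The rule now has order one. Add unused groups until there are $\lceil\exp(c\sqrt d)\rceil$. By (13), Lemma 1 applies with $\Gamma=O(2^{-d/2})$. For small $c$ it gives $\mathbb E_\theta\mathrm{TV}=o(1)$.

The reference output is independent of $\theta$. Every fixed classifier has error at least $\frac12-O(2^{-d})$ under $\bar P_1$, because on regular frames the label is uniform given the input. This proves (b). □

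**Statistical queries.** By (13) and Chebyshev's inequality, the answer $\bar P_g\psi$ to a $g$-wise query $\psi$ is correct to tolerance $2^{-d/8}$ for all but an $O(2^{-d/4})$ fraction of $\theta$. These answers do not depend on $\theta$. Hence $2^{d/8}$ queries of that tolerance leave expected error $\frac12-o(1)$.

### D.2 Proof of Theorem 3

**The family.** Let $\mathcal H=\{a\in\mathbb F_2^d:a_1=0\}$. Let $\theta=(M_1,\dots,M_k)$ be uniform among tuples of $k$-linear forms on $\mathbb F_2^d$ whose sum $M$ vanishes on $\mathcal H^k$.

An example is $(l,a,B)$. The *side* $l\in[k]$ and the vector $a\in\mathcal A$ are independent and uniform. The $(k-1)$-linear form $B$ is $M_l$ with $a$ inserted in slot $l$. Under $P_0$, all three components are independent and uniform.

A *transversal* $e$ is a set of examples with one from each side. Put

$$\chi_e=(-1)^{\sum_{i\in e}B_i(a_{e\setminus i})}.$$

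Under $P_\theta$, this equals $(-1)^{M(a_e)}$.

**The averaged density.** Take at most $4k-2$ examples, and condition on their sides and vectors. The vectors are linearly independent with probability $1-O_k(2^{-d})$; assume that they are.

The tuple $(B_i)$ is a linear image of $\theta$. Its density is therefore the sum of the characters $(-1)^{\sum_i\langle B_i,S_i\rangle}$ that are trivial on that image.

Let $X_l$ be the sum, over examples $i$ of side $l$, of the tensor product of $S_i$ with $a_i$ in slot $l$. The character is trivial exactly when $\sum_l\langle M_l,X_l\rangle=0$ for every $\theta$. Equivalently, all $X_l$ equal one tensor $X\in\mathcal H^{\otimes k}$.

In each slot, such an $X$ lies in the span of that side's vectors. So $X=\sum_{e\in\mathcal S}\bigotimes_{i\in e}a_i$ for a unique set $\mathcal S$ of transversals. Contracting each slot with $\mathbf e_1$ shows that $X\in\mathcal H^{\otimes k}$ exactly when $\mathcal S$ is *even*, meaning that every set of $k-1$ examples lies in an even number of its members.

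Up to $L^1$ error $O_k(2^{-d})$, the density of the averaged law relative to the reference is thus

$$\sum_{\mathcal S\text{ even}}\ \prod_{e\in\mathcal S}\chi_e.\tag{14}$$

**Hardness at order $2k-1$.** A nonempty even set uses at least two examples from every side. Hence (14) equals one on $2k-1$ examples.

Now take two groups of that size and a nonempty even $\mathcal S$. Some member of $\mathcal S$ crosses the groups. Otherwise, since $k\ge2$, the members within each group would form an even set on their own.

Choose $i$ and $i'$ from different groups in a crossing member, and fix everything except $B_i$ and $a_{i'}$. The tensor paired with $B_i$ has the form $S'+a_{i'}\otimes S''$, up to the order of slots. Here $S''\ne0$ whenever the remaining vectors are linearly independent. In that case the tensor is injective in $a_{i'}$. By Lemma 3, the term contributes $O_k(2^{-d/2})$ against a product of tests on the two groups.

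For every $|\psi|\le1$, the first two moments of $P_\theta^{\otimes(2k-1)}\psi$ are therefore within $O_k(2^{-d/2})$ of $P_0^{\otimes(2k-1)}\psi$ and its square. It follows that $\delta_{2k-1}=O_k(2^{-d/4})$.

**The rule.** Divide the sample into blocks of $2k$ examples, and designate two positions in each block for every side. There are $2^k$ ways to choose one position per side. Give each choice its own round. The scalar contribution is $\mu2^{(1-k)/2}\chi_e$ if the actual sides match the designation, and zero otherwise. Each example takes part in $2^{k-1}$ rounds, so the exposure is $\mu$.

Multiply the signs of a block's $2^k$ observations. All sides match with probability $k^{-2k}$. Given the data, the product has mean zero if they do not match, and otherwise has mean

$$\operatorname{erf}(\mu2^{-k/2})^{2^k}\prod_e\chi_e.$$

Let $a_l,a_l'$ be the two vectors of side $l$. Under $P_\theta$, multilinearity gives

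$$\prod_e\chi_e=(-1)^{M(a_1+a_1',\dots,a_k+a_k')}=1.$$

Under $P_0$, the form of the first example is paired with $\bigotimes_{l\ge2}(a_l+a_l')$. This tensor is nonzero except with probability $O_k(2^{-d})$, so the product has mean $O_k(2^{-d})$.

For large $d$, the two means differ by a positive constant that depends only on $k$ and $\mu$. Averaging over $O_{k,\mu}(1)$ independent blocks gives total variation distance at least $0.9$. □
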